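\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Finite Switching and Convergence of Sufficiently Damped MAPOF Control for Arbitrary Positive Dwell-Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple artificial potential functions (MAPOFs) steer an unmanned aerial vehicle (UAV) around static obstacles by switching between four linear forces. Archila, Vande Wouwer and Schiffer obtained bounded trajectories and a stable target for long dwell-times, and left asymptotic stability and robustness open. We study their planar double-integrator model, with the hold after each repulsion enforced and with finitely many obstacles spaced by more than the sum of the security and detection radii. Under one explicit lower bound on the damping gain, and for arbitrary positive dwell-times, every solution switches finitely often. It then converges exponentially to the target, unless it converges to an obstacle center. For one obstacle the bound is critical damping, which cannot be lowered if all repulsion gains and dwell-times are allowed. Under an additional upper bound on the dwell-times, we obtain a guaranteed clearance, uniform exponential convergence and robustness to small noise on an explicit set of initial states.
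\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{mall} unmanned aerial vehicles (UAVs) must react to obstacles quickly and with little onboard computation. Artificial potential functions (APOFs) \cite{khatib} meet both requirements, but they can produce chattering and deadlocks.

Several other designs come with convergence proofs. Hybrid feedback gives safe global stabilization of velocity-controlled point robots \cite{berkane,zhang}. For second-order robots, one can use a reference governor \cite{isleyen} or damping that depends on the distance to the obstacles \cite{smaili,sawant}. Archila, Vande Wouwer and Schiffer \cite{archila} proposed a particularly simple alternative, based on multiple APOFs (MAPOFs). It uses constant damping and switches, subject to dwell-times \cite{morse}, between an attraction force, two avoidance forces and a repulsion force. The scheme has also been tested outdoors \cite{outdoor}.

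The closed loop is a switched affine system with several subsystem equilibria and an unstable mode. For affine modes with distinct equilibria, dwell-time arguments yield convergence to a bounded set \cite{veer,dellarossa}. The main result of \cite{archila}, its Theorem~1, is of this kind. It assumes lower bounds on the dwell-times and a positive distance between UAV and obstacle, and it concludes boundedness and stability of the target. Its estimate does not tend to zero, so it does not exclude limit cycles. Asymptotic stability and robustness to noise are listed there as future work, and we know of no later proof of either. Long dwell-times are also costly, because the UAV cannot react while a mode is held.

We keep the forces and the dwell-time logic of \cite{archila} and use the geometry of the switching regions. For the model of Sections~\ref{sec:prob} and~\ref{sec:control}, our contributions are the following.
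\begin{itemize}
\item We replace the lower bounds on the dwell-times by the damping condition \eqref{eq:tuning}, and we strengthen the conclusion. Every solution switches finitely often, and every solution that keeps a positive distance from the obstacle centers converges exponentially to the target (Theorem~\ref{th:main}). The condition involves the obstacle layout only through the minimum spacing.
\item If the dwell-times also satisfy an upper bound, we prove a positive clearance on an explicit set of initial states. On this set, convergence is uniformly exponential and robust to small noise (Corollaries~\ref{cor:safe} and~\ref{cor:robust}).
\item We show that, for one obstacle, the damping condition is necessary for a result valid for all repulsion gains and dwell-times (Proposition~\ref{pr:sharp}). For arbitrary gains, we recover the conclusion of Theorem~\ref{th:main} when every stable mode is held for an explicit, layout-dependent time (Proposition~\ref{pr:any}).
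\end{itemize}

Three ideas are borrowed. The convex bound in Lemma~\ref{lem:convex} extends the second-order Vandermonde simplex of Arslan and \.{I}\c{s}leyen \cite{arslan} to switched gains and repulsion. Ordering obstacle encounters by their distance to the target goes back to the Bug algorithms \cite{lumelsky}. Robustness is obtained by the usual compactness argument for hybrid systems \cite{goebel}.

Section~\ref{sec:prob} gives the model and Section~\ref{sec:control} the control law. Section~\ref{sec:main} contains the results and proofs. Section~\ref{sec:cases} evaluates the conditions for the two scenarios of \cite{archila}, and Section~\ref{sec:concl} concludes.

\section{PROBLEM FORMULATION}\label{sec:prob}
The UAV position $\xi(t)\in\R^2$ obeys $\ddot\xi=u$. We place the target at the origin, so that $z=(\xi,\dot\xi)$ is the error state, and write $|\cdot|$ for the Euclidean norm. There are $N\geq1$ static obstacles with centers $\zeta_1,\dots,\zeta_N$. The security radius $r_m$ and the detection radius $r_d$ satisfy $0<r_m<r_d$. Let
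\[
D_j=|\zeta_j|,\qquad d_{ij}=|\zeta_i-\zeta_j|,\qquad d=\min_{i\neq j}d_{ij},
\]
with $d=\infty$ if $N=1$. We assume throughout that
\begin{itemize}
\item $D_j>r_d$ for all $j$, as in \cite[Lemma~1]{archila};
\item $d>r_m+r_d$, which is the spacing of \cite[Sec.~IV-E]{archila} with a strict inequality.
\end{itemize}

\section{MAPOF CONTROL STRATEGY}\label{sec:control}

\subsection{State space partitioning}
Let $e_j=\zeta_j/D_j$ and let $e_j^\perp$ be its rotation by $\pi/2$. Local coordinates $(x,y)$ at obstacle $j$ are defined by $\xi=\zeta_j+xe_j+ye_j^\perp$. The target has coordinates $(-D_j,0)$.

The security region $B_j$ is the closed disc of radius $r_m$ about $\zeta_j$. Its shadow $S_j$ is the closure of
\[
\{q\notin B_j:\ |q-\zeta_j|\leq r_d,\ [0,q]\cap B_j\neq\emptyset\},
\]
where $[0,q]$ is a line segment. Put $O_j=B_j\cup S_j$. Obstacle $j$ has three modes, with the closed zones
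\begin{gather*}
Z(2_j)=S_j\cap\{y\geq0\},\qquad Z(3_j)=S_j\cap\{y\leq0\},\\
Z(4_j)=B_j.
\end{gather*}
The zone $Z(1)$ of the attraction mode is the closure of $\R^2\setminus\bigcup_jO_j$. The partition has the following properties.
\begin{itemize}
\item[(Z1)] If $q\in O_j$, then $|q-\zeta_j|\leq r_d$ and $[0,q]$ meets $B_j$. Hence $|q|\geq e_j^\top q\geq D_j-r_m>0$.
\item[(Z2)] $S_j$ meets the axis $y=0$ only where $x\geq r_m$, and the point $(r_m,0)$ is not in $Z(1)$.
\item[(Z3)] The sets $O_j$ are pairwise disjoint, and the interior of $B_j$ meets no zone other than $Z(4_j)$.
\end{itemize}
Only the disjointness needs an argument. If $q\in O_i\cap O_j$, then $[0,q]$ contains points $q_i\in B_i$ and $q_j\in B_j$, say with $q_j\in[q_i,q]$. By convexity $|q_j-\zeta_i|\leq r_d$, so $d_{ij}\leq r_m+r_d$ and $i=j$.

\subsection{The MAPOFs}
The virtual positions are $g_j^\pm=\zeta_j\pm r_ge_j^\perp$, where we take $r_g\leq r_d$. As in \cite{archila}, they must lie outside $O_j$, which means
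\begin{equation}\label{eq:visible}
r_g\cos\theta_j>r_m,\qquad \theta_j=\arcsin(r_m/D_j).
\end{equation}
With gains $k_\eta,k_g,k_\zeta>0$, the forces are
\begin{align*}
F_1(\xi)&=-k_\eta\xi, & F_{2_j}(\xi)&=k_g(g_j^+-\xi),\\
F_{4_j}(\xi)&=k_\zeta(\xi-\zeta_j), & F_{3_j}(\xi)&=k_g(g_j^--\xi).
\end{align*}
We call $2_j$ and $3_j$ \emph{avoidance} modes and $4_j$ a \emph{repulsion} mode. The modes $1,2_j,3_j$ are \emph{stable}, with \emph{anchors} $0,g_j^+,g_j^-$.

\subsection{Closed-loop system and switching rules}
With the damping gain $k_d>0$, the closed loop is
\begin{equation}\label{eq:loop}
\ddot\xi+k_d\dot\xi=F_{\sigma(t)}(\xi).
\end{equation}
Fix dwell-times $0<T_{D_1}\leq T_{D_2}$. A \emph{solution} is a $C^1$ trajectory of \eqref{eq:loop} together with \emph{phases} $[t_n,t_{n+1}]$, $0=t_0\leq t_1\leq\cdots$, on which the mode is $\sigma_n$. Consecutive modes differ, and a last phase, if there is one, is unbounded. We require:
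\begin{itemize}
\item[(R1)] Each phase starts in its zone: $\xi(t_n)\in Z(\sigma_n)$.
\item[(R2)] A repulsion phase stays in its zone. A stable phase is in its zone at all its times later than $t_n+T_{D_2}$.
\item[(R3)] A stable phase shorter than $T_{D_1}$ is followed by a repulsion phase. A phase of mode $4_j$ can end only on $\partial B_j$, and it is then followed by a stable phase of duration at least $T_{D_2}$.
\end{itemize}
A stable phase of duration at least $T_{D_1}$ is called \emph{long}. By (R3), any three consecutive phases include a long one, so switching times do not accumulate. A solution exists from every state: hold each stable mode for $T_{D_2}$, and otherwise switch on leaving the current zone. Our convergence results hold for all solutions, however ties are resolved.

\textbf{Remark 1.} The rules include the logic in the proof of \cite[Thm.~1]{archila}, where every stable phase is long. They also include that of \cite[Cor.~1]{archila}, where repulsion may interrupt the hold $T_{D_1}$. Both proofs enforce the hold $T_{D_2}$, and so do we. Read literally, the displayed switching function of \cite{archila} lets repulsion interrupt this hold too. That variant has no bound on the switching rate and is not treated here. Also, the cone angle is written in \cite{archila} as $\arctan(r_m/D_j)$. Our convergence proofs apply to this narrower cone as well, under \eqref{eq:visible}, since (Z1)--(Z3) remain true.

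\section{DAMPING-DEPENDENT TUNING CONDITIONS FOR CLOSED-LOOP CONVERGENCE}\label{sec:main}
The main task is to exclude infinitely many switches. We do this first at a single obstacle. We then show that the UAV cannot keep returning from another obstacle to the one farthest from the target. A statement about \emph{late} phases is one that holds for all but finitely many of them.

\subsection{Limits of solutions with finitely many switches}
\begin{lemma}\label{lem:limit}
The origin is locally exponentially stable. A solution with finitely many phases either ends in mode $1$, with $z\to0$ exponentially, or ends in a mode $4_j$, with $\xi\to\zeta_j$.
\end{lemma}
\begin{IEEEproof}
Mode $1$ is linear and Hurwitz, and by (Z1) and (R1) no other mode can start near the origin. A last phase in an avoidance mode would give $\xi\to g_j^\pm\notin O_j$, contradicting (R2). A last phase in mode $4_j$ stays in $B_j$. As this mode is a saddle, the state lies on its stable subspace.
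\end{IEEEproof}

The second alternative cannot be excluded for all initial states, since it occurs on that stable subspace. It is a collision, and it is ruled out in \cite{archila} by the assumption of a positive minimum distance.

\subsection{Preliminary estimates}
Let $k=\max\{k_\eta,k_g\}$. Until Section~\ref{sec:relax} we assume $k_d^2\geq4k$. Define $0<\lambda\leq\Lambda$, $\delta$ and $r_*$ by
\begin{gather*}
\lambda+\Lambda=k_d,\qquad \lambda\Lambda=k,\\
\delta=\Lambda-\lambda=\sqrt{k_d^2-4k},\\
r_*=\max\{r_g,\ r_m(1+k_\zeta/k)\}.
\end{gather*}
For $c\in\{\lambda,\Lambda\}$, let $w_c=\xi+\dot\xi/c$.

\begin{lemma}\label{lem:convex}
Let $K\subset\R^2$ be closed and convex, and let $I$ be a closed time interval. Suppose that $K$ contains the anchor of each stable mode active in the interior of $I$, and the disc of radius $r_*$ about $\zeta_j$ if $4_j$ is active there. If $\xi,w_c\in K$ at the start of $I$, this holds throughout $I$. If $I$ is unbounded, then for any starting state the distances of $\xi$ and $w_c$ from $K$ tend to zero. In particular, all solutions are bounded.
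\end{lemma}
\begin{IEEEproof}
With $c'=k/c=k_d-c$ and $\gamma=\xi+F_\sigma(\xi)/k$, system \eqref{eq:loop} reads
\[
\dot\xi=c(w_c-\xi),\qquad \dot w_c=c'(\gamma-w_c).
\]
Let $\kappa=\min\{k_\eta,k_g\}/k$, $f_1=\dist(\xi,K)$ and $f_2=\dist(w_c,K)$. In a stable mode, $\gamma$ is a convex combination of $\xi$ and the anchor, with weight at least $\kappa$ on the anchor. In a repulsion mode, $\gamma\in K$. Convexity of the distance function gives, almost everywhere,
\[
\dot f_1\leq c(f_2-f_1),\qquad \dot f_2\leq c'\big((1-\kappa)f_1-f_2\big).
\]
The comparison matrix has nonnegative off-diagonal entries, trace $-k_d<0$ and determinant $k\kappa>0$. Both claims follow from the comparison principle. For boundedness, take a large disc as $K$.
\end{IEEEproof}

The next fact is a standard Sturm-type observation.

\begin{lemma}\label{lem:sign}
Let $p$ be a scalar $C^1$, piecewise $C^2$ function on an interval, with $\ddot p+k_d\dot p+a(t)p\geq0$ and $a(t)\leq k_d^2/4$. Then $e^{k_dt/2}p$ is convex on every interval where $p\geq0$, and $\{t:p(t)\leq0\}$ is an interval or empty. On a half-line, therefore, either $p>0$ eventually or $p\leq0$ eventually.
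\end{lemma}
\begin{IEEEproof}
The function $\tilde p=e^{k_dt/2}p$ satisfies $\ddot{\tilde p}\geq(k_d^2/4-a)\tilde p$. A convex function cannot be positive between two zeros.
\end{IEEEproof}

To describe an avoidance phase, let $s$ solve $\ddot s+k_d\dot s+k_gs=0$ with $s(0)=0$ and $\dot s(0)=1$, and put $m(t)=k_g\int_0^ts$. Suppose the phase has anchor $g$ and starts at time $0$ from $(\xi_0,\dot\xi_0)$. With $b=g-\xi_0$,
\begin{equation}\label{eq:phase}
\xi=\xi_0+s\dot\xi_0+mb,\qquad \dot\xi=\dot s\,\dot\xi_0+k_gsb.
\end{equation}
By (R1), $\xi_0$ and $g$ lie on the same side of the axis, so
\begin{equation}\label{eq:b}
|b|^2\leq r_d^2+r_g^2\leq2r_d^2.
\end{equation}
For $t>0$ we have
\begin{equation}\label{eq:s}
s>0,\qquad \dot s\geq-\lambda s,\qquad |\dot s|+\Lambda s\leq1.
\end{equation}
Indeed, let $-\lambda_g\geq-\Lambda_g$ be the characteristic roots of the equation for $s$. Then $\lambda_g\leq\lambda$ and $\dot s+\lambda_gs=e^{-\Lambda_gt}$, which gives the first two claims. Integration gives $\dot s+k_ds=1-m\leq1$. This proves the third claim where $\dot s\geq0$, and it shows that $k_d\max s\leq1$. Where $\dot s<0$, we get $|\dot s|+\Lambda s\leq k_ds\leq1$.

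\subsection{Single obstacle analysis}
\begin{lemma}\label{lem:one}
A solution that eventually uses only mode $1$ and the modes of one obstacle has finitely many phases.
\end{lemma}
\begin{IEEEproof}
Drop the obstacle index and discard an initial time interval. The force components in local coordinates are
\[
\begin{array}{c|cc}
\text{mode}&\ddot x+k_d\dot x&\ddot y+k_d\dot y\\\hline
1&-k_\eta(x+D)&-k_\eta y\\
2&-k_gx&k_g(r_g-y)\\
3&-k_gx&-k_g(r_g+y)\\
4&k_\zeta x&k_\zeta y
\end{array}
\]
Suppose there are infinitely many phases. Then infinitely many are long, and infinitely many have mode $2$, $3$ or $4$. By Lemma~\ref{lem:convex}, $z$ is bounded, and $|\ddot\xi|\leq C$ for some $C>0$.

\emph{Step 1: either $y\to0$, or $y$ is eventually nonzero.}
Assume that $y$ has arbitrarily large zeros and is not eventually identically zero. Since $y$ is piecewise analytic, its excursions between zeros form a sequence $(t_l^-,t_l^+)$ with $t_l^-\to\infty$. Put $V_l=|\dot y(t_l^-)|$. Consecutive excursions are adjacent or separated by an interval where $y\equiv0$, so $V_{l+1}=|\dot y(t_l^+)|$.

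By symmetry, consider an excursion with $y>0$. Mode $3$ cannot start inside it. Hence there is $\tau\in[t_l^-,t_l^+]$ such that mode $3$ is active on $(t_l^-,\tau)$ and not on $(\tau,t_l^+)$.

On $[\tau,t_l^+]$, the function $\tilde y=e^{k_dt/2}y$ is convex by Lemma~\ref{lem:sign}. It is nonnegative and vanishes at $t_l^+$, so $\dot{\tilde y}(\tau)\leq\dot{\tilde y}(t_l^+)\leq0$. Thus $y$ is nonincreasing on this interval, and
\[
V_{l+1}\leq-\dot y(\tau)-\tfrac{k_d}{2}y(\tau)\leq|\dot y(\tau)|.
\]
On $[t_l^-,\tau]$, the energy identity of mode $3$ is
\begin{equation}\label{eq:energy}
\dot y^2+k_g(y^2+2r_gy)+2k_d\int_{t_l^-}^t\dot y^2=V_l^2 .
\end{equation}
The maximum of the excursion is attained at some $t^*\leq\tau$, where $\dot y=0$. By \eqref{eq:energy} it is at most $V_l^2/(2k_gr_g)$. Moreover,
\[
V_l^3=\Big|\int_{t_l^-}^{t^*}3\dot y^2\ddot y\,\Big|\leq3C\int_{t_l^-}^{\tau}\dot y^2 .
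\]
Evaluating \eqref{eq:energy} at $\tau$ gives $V_{l+1}^2\leq V_l^2-2k_dV_l^3/(3C)$. Hence $V_l\to0$, and so $y\to0$.

After a reflection, two cases remain:
\begin{itemize}
\item[(I)] $y\to0$;
\item[(II)] $y>0$ eventually, and $y\not\to0$.
\end{itemize}
In case (II), mode $3$ is eventually absent, and we write $(x,y)=r(\cos\varphi,\sin\varphi)$ with $0<\varphi<\pi$.

\emph{Step 2: two restrictions on the modes.}

(a) \emph{If the distance of $\xi$ from a line tends to zero, then a stable mode whose anchor is off that line has finitely many long phases.} The signed distance $p$ has a bounded second derivative, so $\dot p\to0$. In the mode in question, $\ddot p$ therefore tends to a nonzero constant. On infinitely many intervals of length $T_{D_1}$, this would contradict $\dot p\to0$.

(b) \emph{In case (II), if $\varphi\geq\theta$ eventually, then the total time in mode $2$ is finite.} Let $\nu=-e\sin\theta+e^\perp\cos\theta$ and
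\[
\ell=\nu^\top\xi=r\sin(\varphi-\theta)-r_m .
\]
We have $\ell\leq0$ on $B$, and hence on $O$ by (Z1). By \eqref{eq:visible}, $\ell_g=\nu^\top g^+>0$. In modes $1$, $2$ and $4$, respectively, $\ddot\ell+k_d\dot\ell$ equals
\begin{equation}\label{eq:ell}
-k_\eta\ell,\qquad k_g(\ell_g-\ell),\qquad k_\zeta(\ell+r_m).
\end{equation}
Thus Lemma~\ref{lem:sign} applies to $\ell$. Since $\xi\in O$ at arbitrarily large times, $\ell\leq0$ eventually. Also $\ell\geq-r_m$, because $\theta\leq\varphi<\pi$. All terms in \eqref{eq:ell} are then nonnegative, and the second is at least $k_g\ell_g$. As $\dot\ell+k_d\ell$ is bounded, (b) follows.

Lemma~\ref{lem:sign} applies to $-x$ in all four modes. So either $x<0$ eventually or $x\geq0$ eventually. We exclude both.

\emph{Step 3: $x<0$ eventually.}
The total time in avoidance modes is finite. In case (II) this is (b). In case (I) no avoidance phase starts late, because by (Z2) the compact set $S\cap\{x\leq0\}$ misses the axis. Since there are infinitely many long phases, the total time in mode $1$ is infinite.

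Late avoidance phases are shorter than $T_{D_1}$, so they are followed by repulsion. Hence every late phase of mode $1$ follows a repulsion phase, and it starts and ends in $O$. At both of its ends, $X=x+D\geq D-r_m$. Lemma~\ref{lem:sign}, applied to $-X$, gives $X\geq0$ during the phase. Then $e^{k_dt}\dot X$ is nonincreasing, so $X$ attains its minimum at an end. Thus $X\geq D-r_m$ throughout the phase.

Consequently, the derivative of $\dot x+k_dx$ is eventually at most $-k_\eta(D-r_m)$ in mode $1$, negative in mode $4$, and bounded in the avoidance modes. This forces $\dot x+k_dx\to-\infty$, a contradiction.

\emph{Step 4: $x\geq0$ eventually.}
In case (I), (a) leaves finitely many long avoidance phases. A late repulsion phase would end near $(r_m,0)$, hence outside $Z(1)$ by (Z2). By (R3), it would be followed by a long avoidance phase. So there are finitely many repulsion phases. Every late avoidance phase is then long, so there are finitely many of these too. This is a contradiction.

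In case (II), let $L=x\dot y-y\dot x=r^2\dot\varphi$. In modes $1$, $2$ and $4$, the quantity $\dot L+k_dL$ equals $k_\eta Dy$, $k_gr_gx$ and $0$. Hence $e^{k_dt}L$ is eventually nondecreasing, and $\varphi$ is eventually monotone. Its limit $\varphi_\infty\in[0,\pi/2]$ is positive, as $y\not\to0$.

So $\xi$ approaches the line through $\zeta$ with direction $\varphi_\infty$, and the target is not on this line. By (a), mode $1$ has finitely many long phases. Mode $2$ must then have infinitely many. By (a) again, $g^+$ lies on the line, so $\varphi_\infty=\pi/2>\theta$. This contradicts (b).
\end{IEEEproof}

\subsection{Multiple obstacles analysis}
Let $K_i(\rho)$ be the convex hull of the origin and the closed disc of radius $\rho$ about $\zeta_i$.

\begin{lemma}\label{lem:geo}
If $i\neq j$, $D_i\leq D_j$ and $r_d\leq\rho<d_{ij}-r_m$, then $K_i(\rho)\cap O_j=\emptyset$.
\end{lemma}
\begin{IEEEproof}
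Otherwise $K_i(\rho)$ meets $B_j$, by (Z1). Then $|\zeta_j-a\zeta_i|\leq r_m+a\rho$ for some $a\in[0,1]$. However,
\begin{align*}
|\zeta_j-a\zeta_i|^2&=(1-a)D_j^2+ad_{ij}^2-a(1-a)D_i^2\\
&\geq(1-a)^2D_j^2+ad_{ij}^2\\
&>(1-a)^2r_m^2+a(r_m+\rho)^2\\
&=(r_m+a\rho)^2+a(1-a)(\rho^2-r_m^2),
\end{align*}
and the last term is nonnegative.
\end{IEEEproof}

To trap the UAV in $K_i(\rho)$ we need to control its velocity. The speed grows with the distance to the target, and so does the force of a held avoidance mode. The next lemma shows that only the radial part of the velocity can stay large.

\begin{lemma}\label{lem:vel}
Let $\delta>0$ and $U=(3kr_d+k_\zeta r_m)/\delta$. Along a solution with infinitely many phases, one can write
\[
\dot\xi=h\xi+v,\qquad h(t)\in[-\lambda,\lambda],
\]
with $\limsup_{n\to\infty}|v(t_n)|\leq U$.
\end{lemma}
\begin{IEEEproof}
We set $h(0)=0$, construct $h$ phase by phase, and put $v=\dot\xi-h\xi$. It suffices to show that $E=\max\{0,|v|-U\}$ does not increase across any phase, and contracts by a fixed factor across a long one.

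In mode $1$ let $a=k_\eta$ and $f=0$. In a repulsion mode let $a=0$ and $f=F_\sigma(\xi)$. In both cases define $h$ by $\dot h=-h^2-k_dh-a$. The right side equals $k-a\geq0$ at $h=-\lambda$ and is negative at $h=\lambda$. So $h$ stays in $[-\lambda,\lambda]$. Substitution in \eqref{eq:loop} gives
\[
\dot v=-(k_d+h)v+f.
\]
Here $k_d+h\geq\Lambda$ and $|f|\leq k_\zeta r_m\leq\Lambda U$. Hence $E$ decays at least at rate $\Lambda$.

In an avoidance phase, use the notation of \eqref{eq:phase}, with initial values $h_0$ and $v_0$. Put
\[
P=1+h_0s,\qquad h=h_0\dot s/P.
\]
Since $s\leq1/k_d$, we have $P\geq1-\lambda s\geq1/2$. By \eqref{eq:s},
\begin{equation}\label{eq:P}
P-|\dot s|\geq1-\lambda s-|\dot s|\geq\delta s,
\end{equation}
so $|h|\leq|h_0|$. From \eqref{eq:phase} we obtain
\[
Pv=\dot s\,v_0+(k_gs+h_0\omega)b,\qquad \omega=k_gs^2-\dot s\,m .
\]
Using $\dot s+k_ds+m=1$, we find $\dot\omega+k_d\omega=k_gs$, with $\omega(0)=0$. By \eqref{eq:s}, $s(\tau)\leq e^{\lambda(t-\tau)}s(t)$ for $\tau\leq t$. Therefore
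\[
0\leq\omega(t)=k_g\int_0^te^{-k_d(t-\tau)}s(\tau)\,d\tau\leq\frac{k_gs(t)}{\Lambda}.
\]
With \eqref{eq:b}, this gives
\[
|(k_gs+h_0\omega)b|\leq2\sqrt2\,kr_ds\leq\delta sU.
\]
By \eqref{eq:P}, $P|v|\leq|\dot s||v_0|+(P-|\dot s|)U$, and hence
\[
E(t)\leq\frac{|\dot s(t)|}{1-\lambda s(t)}\,E(0).
\]
This factor is continuous, is less than one for $t>0$, and tends to zero as $t\to\infty$. Its supremum over $t\geq T_{D_1}$ is thus less than one.
\end{IEEEproof}

\subsection{Tuning criterion for MAPOF control}
\begin{theorem}\label{th:main}
Consider \eqref{eq:loop} with the rules (R1)--(R3), under the assumptions of Sections~\ref{sec:prob} and~\ref{sec:control}. Let $k=\max\{k_\eta,k_g\}$ and suppose that
\begin{equation}\label{eq:tuning}
k_d^2\ \geq\ 4k+\frac{7kr_d+2k_\zeta r_m}{d-r_m-r_d},
\end{equation}
where the fraction is zero if $N=1$. Then, for all $0<T_{D_1}\leq T_{D_2}$, the origin is locally exponentially stable, and every solution is bounded and switches finitely often. Every solution either converges exponentially to the origin or satisfies $\xi(t)\to\zeta_j$ for some $j$.
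\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:limit} and~\ref{lem:convex}, we only have to exclude a solution with infinitely many phases. For such a solution, let $J$ be the set of obstacles that have infinitely many phases. By Lemma~\ref{lem:one}, $J$ has at least two elements. In particular, $N\geq2$ and $\delta>0$.

Choose $j\in J$ with $D_j$ maximal. Eventually only mode $1$ and modes of obstacles in $J$ occur. Lemma~\ref{lem:convex}, applied to the disc of radius $D_j+r_*$ about the origin, gives
\begin{equation}\label{eq:top}
\limsup_{t\to\infty}|w_\lambda(t)|\leq D_j+r_* .
\end{equation}

There is $i\in J\setminus\{j\}$ such that, infinitely often, a phase of obstacle $i$ is followed by a phase of obstacle $j$, with at most a phase of mode $1$ in between. Let $t''$ be the start of the phase of $j$. Let $t'$ be the start of the phase of $i$ if it is an avoidance phase, and its end otherwise. Then $\xi(t')\in O_i$ and $\xi(t'')\in O_j$. Between these times, only stable modes with anchors in $\{0,g_i^+,g_i^-\}$ are active.

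Put $G=d_{ij}-r_m-r_d$. We claim that, for large $t'$,
\begin{equation}\label{eq:claim}
w_\Lambda(t')\in K_i(\rho)\quad\text{for some }\rho\in[r_d,r_d+G).
\end{equation}
The set $K_i(\rho)$ also contains $\xi(t')$ and the three anchors. Lemma~\ref{lem:convex} then gives $\xi(t'')\in K_i(\rho)$, contradicting Lemma~\ref{lem:geo}. It remains to prove \eqref{eq:claim}.

By \eqref{eq:tuning}, $\delta G\geq U+(4kr_d+k_\zeta r_m)/\delta$. We also have $\lambda\leq k/\delta$, $r_m<r_d$ and $r_*\leq r_d+k_\zeta r_m/k$. Hence
\begin{equation}\label{eq:margin}
\delta G>U+\lambda(2r_m+r_d+r_*).
\end{equation}
At time $t'$, write $\dot\xi=h\xi+v$, where $h\geq-\lambda$ is now chosen to minimize $|v|$. By Lemma~\ref{lem:vel}, $|v|\leq U+o(1)$ as $t'\to\infty$.

If $h\leq0$, then
\[
w_\Lambda=\Big(1+\frac h\Lambda\Big)\Big(\xi+\frac{v}{\Lambda+h}\Big).
\]
The first factor lies in $(0,1]$. For large $t'$, \eqref{eq:margin} gives $|v|/(\Lambda+h)\leq|v|/\delta<G$. Since $|\xi-\zeta_i|\leq r_d$, \eqref{eq:claim} follows.

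If $h>0$, minimality gives $v\perp\xi$, so $(1+h/\lambda)|\xi|\leq|w_\lambda|$. Moreover, $|\xi|\geq D_i-r_m$ and $D_j-D_i\leq G+r_m+r_d$. With \eqref{eq:top}, we obtain
\begin{align*}
|\dot\xi|&\leq\lambda(|w_\lambda|-|\xi|)+|v|\\
&\leq\lambda(G+2r_m+r_d+r_*)+U+o(1).
\end{align*}
By \eqref{eq:margin}, this is less than $(\lambda+\delta)G=\Lambda G$ for large $t'$. Thus $|w_\Lambda-\xi|<G$, and \eqref{eq:claim} holds again.
\end{IEEEproof}

\subsection{Collision avoidance and robustness}
Theorem~\ref{th:main} permits short dwell-times, and these lead to a clearance guarantee. For $R\geq\max_jD_j+r_*$, define
\begin{gather*}
\mathcal X_R=\{z:\ |\xi|+|\dot\xi|/\lambda\leq R,\ \ |\xi-\zeta_j|\geq r_m\ \forall j\},\\
\beta=\tfrac12\Big(k_d+\sqrt{k_d^2+4k_\zeta}\Big).
\end{gather*}

\begin{corollary}\label{cor:safe}
Suppose that \eqref{eq:tuning} holds and that
\begin{equation}\label{eq:mu}
\mu:=r_m-\lambda R\,(T_{D_2}+1/\beta)>0.
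\end{equation}
Then every solution starting in $\mathcal X_R$ satisfies $|\dot\xi|\leq\lambda R$ and $|\xi-\zeta_j|\geq\mu$ for all $t$ and $j$. It converges exponentially to the origin after finitely many switches.
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:convex} with $c=\lambda$ gives $|\xi|\leq R$. In attraction and repulsion phases, $|F_\sigma|\leq kR\leq k_d\lambda R$, so the bound $|\dot\xi|\leq\lambda R$ is preserved. In an avoidance phase, $|b|\leq r_d+r_g\leq R$. Then \eqref{eq:phase} and \eqref{eq:s} give $|\dot\xi|\leq\lambda R(|\dot s|+\Lambda s)\leq\lambda R$.

By (Z3), a stable phase starts outside the interior of $B_j$. By (R2), it can be in that interior only during its first $T_{D_2}$ time units. Hence $|\xi-\zeta_j|\geq r_m-\lambda RT_{D_2}$ during all stable phases and at the start of each repulsion phase.

In a phase of mode $4_j$, let $p$ be the component of $\xi-\zeta_j$ along its initial direction, and let $q=p+\dot p/\beta$. Initially $p,q\geq\mu$. Since
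\[
\dot q=(\beta-k_d)q,\qquad \dot p=\beta(q-p),
\]
and $\beta>k_d$, both inequalities persist. The other centers are farther away than $r_m$ during this phase. Theorem~\ref{th:main} now gives convergence.
\end{IEEEproof}

As $k_d\to\infty$, we have $\lambda\to0$ and $\mu\to r_m$. So, for any admissible layout and any dwell-times, sufficient damping achieves any clearance below $r_m$ for all starts at rest in a given bounded region outside the security discs. The price is slower motion.

An \emph{$\varepsilon$-solution} is defined like a solution, with two changes. A measurable disturbance of norm at most $\varepsilon$ is added to \eqref{eq:loop}, and the zones and circles in (R1)--(R3) are replaced by their closed $\varepsilon$-neighborhoods. This covers small errors in the measured position and velocity, including their effect on the switching.

\begin{corollary}\label{cor:robust}
Assume \eqref{eq:tuning} and \eqref{eq:mu}, and let $0<\mu'<\mu$. There are $\varepsilon_0,T^*,C,\alpha>0$ with the following property. Every $\varepsilon$-solution with $0\leq\varepsilon\leq\varepsilon_0$ and $z(0)\in\mathcal X_R$ keeps distance at least $\mu'$ from all obstacle centers, does not switch after $T^*$, and satisfies
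\begin{equation}\label{eq:iss}
|z(t)|\leq Ce^{-\alpha t}|z(0)|+C\varepsilon\qquad\forall t\geq0 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Mode $1$ alone satisfies an estimate of the form \eqref{eq:iss}. Hence there are $\varepsilon_1>0$ and an open ball $\mathcal N$ about $z=0$ such that, for $\varepsilon\leq\varepsilon_1$, its trajectories from $\mathcal N$ keep $\xi$ farther than $\varepsilon_1$ from every $O_j$. Call an $\varepsilon$-solution \emph{captured} once it is in mode $1$ with $z\in\mathcal N$. For $\varepsilon\leq\varepsilon_1$, it then never switches again.

We claim that, for some integer $l\geq1/\varepsilon_1$, every $(1/l)$-solution from $\mathcal X_R$ is captured by time $l$ and keeps the clearance $\mu'$ until its capture. Otherwise, choose a counterexample for each $l$, setting $t_n=\infty$ after a last phase. By a diagonal argument, there is a subsequence along which the initial states converge, each $t_n$ converges in $[0,\infty]$, and $\sigma_n$ is eventually constant whenever the limit of $t_n$ is finite.

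Since $t_{n+3}\geq t_n+T_{D_1}$, the switching signals converge almost everywhere. By Gronwall's inequality, the states converge locally uniformly to a trajectory of \eqref{eq:loop}. The rules (R1)--(R3) pass to the limit, because the zones are closed and phases of length zero are allowed. By Corollary~\ref{cor:safe}, the limit has clearance $\mu$ and lies in $\mathcal N$, in mode $1$, at some time strictly after its last switch. For large $l$ in the subsequence, the counterexample is then captured by that time with clearance above $\mu'$. This contradiction proves the claim.

Take $\varepsilon_0=1/l$ and $T^*=l$. If $z(0)\in\mathcal N$, then (R1) forces mode $1$, and \eqref{eq:iss} holds. Otherwise $|z(0)|$ is bounded away from zero, while $z$ is uniformly bounded on $[0,T^*]$ by Gronwall's inequality. Enlarging $C$ gives \eqref{eq:iss}.
\end{IEEEproof}

\subsection{Damping relaxation}\label{sec:relax}
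We now drop the assumption $k_d^2\geq4k$ and ask how far \eqref{eq:tuning} can be weakened.

\begin{proposition}\label{pr:sharp}
Fix the geometry and $k_\eta,k_g,k_d$. Suppose that either (i) $N=1$ and $k_d^2<4k$, or (ii) $N=2$ and $\zeta_2=-\zeta_1$. Then there are $k_\zeta,T_{D_2}>0$ such that, for every $T_{D_1}\in(0,T_{D_2}]$, the closed loop has a nonconstant periodic solution that keeps distance at least $r_m/2$ from the obstacle centers.
\end{proposition}
\begin{IEEEproof}
A repulsion phase that starts at rest at distance $r_m/2$ from a center leaves the disc radially. Its exit speed is continuous in $k_\zeta$ and at most $\sqrt{k_\zeta}\,r_m$. It tends to infinity with $k_\zeta$, as one sees by rescaling time by $\sqrt{k_\zeta}$. So every positive exit speed is attained.

(i) Choose the mode, $1$ or $2$, whose gain is $k$. Consider motion on the ray from $\zeta$ through its anchor, with $p=|\xi-\zeta|$. The point $p=r_m$ belongs to the zone of this mode. Follow the mode backward in time from rest at $p=r_m/2$. As the mode is underdamped, $p$ rises beyond the anchor and then falls toward a turning point below $r_m/2$. During this fall it passes $p=r_m$ at a time $-T$, with forward velocity $V>0$. Set $T_{D_2}=T$ and choose $k_\zeta$ with exit speed $V$. The repulsion phase and the following hold form a closed orbit.

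(ii) Follow mode $1$ backward from rest at the point of $[0,\zeta_2]$ at distance $r_m/2$ from $\zeta_2$. It moves monotonically through the origin, and it either never turns or first turns at a larger amplitude. So it reaches $\partial B_1$ at a time $-T$ with speed $V>0$. Choose $T_{D_2}$ and $k_\zeta$ as in (i). The symmetry $\xi\mapsto-\xi$ closes the orbit.
\end{IEEEproof}

Thus, for one obstacle, the conclusion of Theorem~\ref{th:main} holds for all $k_\zeta$ and all dwell-times \emph{if and only if} $k_d^2\geq4k$. For several obstacles, a condition valid for all layouts and dwell-times must involve $k_\zeta$. We do not claim that the fraction in \eqref{eq:tuning} is optimal.

Long holds can compensate for weak damping. Choose $M\geq1$ and $\alpha>0$ with $\|e^{At}\|_2\leq Me^{-\alpha t}$ for $t\geq0$ and the system matrix $A$ of each stable mode. Put
\begin{align*}
\chi&=\min_j\min\{D_j-r_m,\ \dist(g_j^\pm,O_j),\ d-r_m-r_d\},\\
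\Delta&=2\big(\max_jD_j+r_d+r_m\big)+\sqrt{k_\zeta}\,r_m .
\end{align*}

\begin{proposition}\label{pr:any}
Let the gains be arbitrary positive numbers, and let
\[
T_{D_1}>\alpha^{-1}\log\big(M(1+\Delta/\chi)\big).
\]
Then the conclusions of Theorem~\ref{th:main} hold for all solutions in which every stable phase is long.
\end{proposition}
\begin{IEEEproof}
Suppose there are infinitely many phases. Let $E_l$ be the distance of $z$ from the equilibrium of the $l$th stable phase at the end of that phase. Between two stable phases, the anchor moves by at most $2(\max_jD_j+r_d)$, and at most one repulsion phase occurs. That phase displaces $\xi$ by at most $2r_m$. It raises the speed by at most $\sqrt{k_\zeta}\,r_m$, because $|\dot\xi|^2-k_\zeta|\xi-\zeta_j|^2$ is nonincreasing. Hence
\[
E_{l+1}\leq q(E_l+\Delta),\qquad q=Me^{-\alpha T_{D_1}}<\frac{\chi}{\chi+\Delta},
\]
and $E_l<\chi$ for large $l$.

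A late phase of mode $1$ would thus end outside every $O_j$, which is impossible. So mode $1$ is eventually absent. A late avoidance phase of obstacle $i$ ends outside $O_i$, and inside $K_i(\rho)$ for some $\rho\in[r_d,d-r_m)$. By Lemma~\ref{lem:geo}, the next phase belongs to an obstacle $j$ with $D_j<D_i$. If it is a repulsion phase, then by (Z3) it is followed by an avoidance phase of $j$. The distances $D_i$ therefore decrease strictly infinitely often, which is impossible. Lemma~\ref{lem:limit} completes the proof.
\end{IEEEproof}

\section{NUMERICAL CASE STUDIES}\label{sec:cases}
We evaluate the conditions for the data of \cite{archila}: $r_m=3$\,m, $r_g=4.5$\,m, $r_d=8$\,m, $k_\eta=3.77$, $k_g=1.90$, $k_\zeta=20$ and $k_d=4.37$. The values below come from the formulas, not from simulations. Both scenarios satisfy the standing assumptions.

\subsection{Scenario 1}
There is one obstacle, at $D_1\approx12.04$\,m. Since $k_d^2\approx19.10>15.08=4k$, Theorem~\ref{th:main} applies to the published gains. Every solution that does not converge to the obstacle center converges exponentially to the target. This holds for the published dwell-times $1.60$\,s and $6.25$\,s, and for any other pair $0<T_{D_1}\leq T_{D_2}$.

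\subsection{Scenario 2}
There are three obstacles, with $\max_jD_j\approx34.06$\,m and $d\approx12.35$\,m. The right side of \eqref{eq:tuning} is about $260.5$. The published damping is therefore not covered, but $k_d=16.2$ is.

For this value, $\lambda\approx0.236$, $\beta\approx17.35$ and $r_*\approx18.92$\,m. Take $R=53$\,m and $T_{D_1}=T_{D_2}=0.1$\,s. Then \eqref{eq:mu} gives $\mu>1$\,m. A UAV that starts at rest within $53$\,m of the target, outside the security discs, stays more than $1$\,m from each obstacle center, never exceeds $12.6$\,m/s, and converges exponentially.

\section{Conclusion}\label{sec:concl}
Under the damping condition \eqref{eq:tuning}, MAPOF control with an enforced hold after repulsion works for arbitrary positive dwell-times: switching stops, and every solution converges either to the target or to an obstacle center. The additional condition \eqref{eq:mu} excludes the second outcome on an explicit set and gives robust exponential convergence there. For one obstacle, critical damping is the exact threshold for a guarantee covering all repulsion gains and dwell-times.

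The exact threshold for several obstacles remains open. Explicit values for the noise margin and the last switching time in Corollary~\ref{cor:robust} would also be useful.

\end{document}
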